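# The Resolution Limit of Homogeneity Pursuit for Kink Points in Panel Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Homogeneity pursuit finds the common structure of a panel by classifying its individuals, so it needs groups that are few and well separated. We determine how accurately the kink points of a multi-kink quantile regression can be learned without either requirement. There are $m$ independent individuals with $n$ i.i.d. observations each, and their intercepts, slopes and error distributions are unknown and may all differ. The kinks of one individual are separated and of non-vanishing size. Across individuals, the kink points take at most $G\ge2$ values, which may be arbitrarily close. Up to logarithmic factors, the minimax Wasserstein rate for their distribution is

$$
\min\left\{\frac{m^{-1/(4G-2)}}{\sqrt n},\ \Big(\frac{G^2}{mn}\Big)^{1/3},\ \Big(\frac{G}{mn^{3/2}}\Big)^{1/4},\ \Big(\frac1{mn^{3/2}}\Big)^{1/5}\right\},
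$$

uniformly in $G$. We prove this for $m\le n^2$ under Lipschitz densities, and for $m$ up to any given power of $n$ under sufficiently smooth ones. For slopes, the first term is a lower bound up to logarithms, so kink points can be polynomially easier to learn than slopes. We also construct a confidence band that is valid without any homogeneity. For every $m$ and all sufficiently large $n$, it counts and locates groups with shares bounded below once they are a large multiple of $\{\log(mn)/(mn)\}^{1/3}$ apart. This can hold even when no individual can be classified.

**Keywords:** Confidence band, homogeneity pursuit, minimax rate, multi-kink quantile regression, panel data.

**Running Head:** Resolution Limit for Kink Points

## 1 Introduction

A model for panel data has to decide which features the individuals share. In kink regression, the feature of most interest is usually the kink point, the level of a covariate at which its effect changes. Hansen (2017) developed inference for one unknown kink, Zhang et al. (2017) treated a kink common to a whole panel, and Zhong et al. (2022) studied quantile regression with several kinks. Kaddoura (2026) dates kinks in the time path of panel coefficients. Sun et al. (2024) proposed a multi-kink quantile regression (MKQR) model in which each individual has its own intercept, slopes and kink points, and each type of parameter takes only a few distinct values. They sort the individual estimates, cut the sorted list by binary segmentation, and refit. With $m$ individuals and $n$ observations each, they obtain the rate $N^{-1/2}$, where $N=mn$.

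This approach has two requirements, which are familiar from the literature on latent groups (Bonhomme and Manresa, 2015; Ke et al., 2016; Su et al., 2016; Wang and Su, 2021; Yu et al., 2022). The first is separation. Individuals can be classified only if the group values are further apart than $n^{-1/2}$, however large $m$ is. The second is that the groups are exact and few. An investigator who asks whether firms or countries share a threshold can take neither for granted.

For regular parameters, the cost of dropping these requirements is known to be high. A smooth mixture with $G$ unseparated components can be learned from $m$ draws only at the rate $m^{-1/(4G-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). When $G$ is unrestricted, pooling improves on $n^{-1/2}$ only by a logarithmic factor, as Vinayak et al. (2019) show for binomial data. Faster rates are available for smooth distributions of the parameters (Jochmans and Weidner, 2024), but smoothness excludes groups. Individual kink estimators are asymptotically normal at the same rate as slope estimators, so one might expect the same limits to apply to kinks.

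We show that they do not, and we find the limits that do. The optimal rate for the distribution of the kink points is, up to logarithms,

$$
R=\min\left\{\frac{m^{-1/(4G-2)}}{\sqrt n},\ \Big(\frac{G^2}{mn}\Big)^{1/3},\ \Big(\frac{G}{mn^{3/2}}\Big)^{1/4},\ \Big(\frac1{mn^{3/2}}\Big)^{1/5}\right\}. \tag{1.1}
$$

This holds for every $G\ge2$, under independent sampling and regularity conditions on each individual. It covers $m\le n^2$ for Lipschitz densities, and any given polynomial growth of $m$ for sufficiently smooth ones. For illustration, take $m=n^2$ and ignore logarithms. With five groups, kink points are learned at the rate $n^{-1}$, and slopes no faster than $n^{-11/18}$. With no group structure at all, the two rates are $n^{-7/10}$ and $n^{-1/2}$.

Three features distinguish these results from earlier ones. First, they need no separation between groups and no homogeneity in the other parameters. The lower bound holds when those parameters are known, so their heterogeneity costs at most logarithmic factors in (1.1). Second, the procedure does not assign individuals to groups. It can therefore count the groups when classification is impossible, including when $n$ is a large constant and $m\to\infty$. Third, it gives a confidence band that is valid whether or not groups exist and that narrows when they do.

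Several ingredients come from earlier work. For a single regression curve, the exponent $1/3$ is known from kink location (Raimondo, 1998), and the exponent $1/5$ from the derivative of a convex function (Groeneboom et al., 2001). The fourth-root regime, the effective sample size $mn^{3/2}$ and the transition to the mixture rate arise from the panel structure. Our band uses monotonicity as in Hengartner and Stark (1995) and Dümbgen (2003). Selecting the simplest function in a confidence set follows Donoho (1988) and Frick et al. (2014). The first term of (1.1) is attained by adapting the moment methods of Wu and Yang (2020) and Han et al. (2018).

Section 2 sets out the model, Section 3 the estimation procedure, and Section 4 the theorems. The Supplement gives the formal conditions and all proofs.

## 2 Modelling Strategy

Let $x_{ij}\in[0,1]$ be the threshold covariate and $\mathbf z_{ij}\in\mathbb R^p$ the other covariates, for $i=1,\dots,m$ and $j=1,\dots,n$. For a fixed $\tau\in(0,1)$, the MKQR model is

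$$
y_{ij}=Q(\theta_i;x_{ij},\mathbf z_{ij})+e_{ij},\qquad P(e_{ij}<0\mid x_{ij},\mathbf z_{ij})=\tau, \tag{2.1}
$$

$$
Q(\theta;x,\mathbf z)=c+\beta_0x+\sum_{k=1}^{K}\beta_k(x-t_k)_++\mathbf z^{\mathrm T}\gamma .
$$

The vector $\theta_i$ collects $c_i$, the $\beta_{ik}$, $\gamma_i$ and the $K_i$ kink points $t_{ik}$. The number $K_i$ is unknown and may be zero.

Fix a constant $A\ge4$. We assume that $\theta_i\in\Theta=\bigcup_K\Theta_K$, where $\Theta_K$ is defined by

$$
|c|,\ |\beta_0|,\ \|\gamma\|\le A,\qquad A^{-1}\le|\beta_k|\le A\ \ (1\le k\le K),\qquad t_{k+1}-t_k\ge A^{-1}\ \ (0\le k\le K),
$$

with $t_0=0$ and $t_{K+1}=1$. In particular, $K_i<A$. These restrictions concern one individual at a time. They do not restrict the distance between kinks of different individuals.

Let $t_{(1)}<\dots<t_{(G)}$ be the distinct values among the $t_{ik}$. The number $G$, denoted by $N_t$ in Sun et al. (2024), may be as large as $\sum_iK_i$. Our target is

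$$
H(u)=\frac1m\sum_{i=1}^m\sum_{k=1}^{K_i}I(t_{ik}\le u). \tag{2.2}
$$

The jumps of $H$ give the number of groups, their values and their shares. We write $\mu$ for the measure with distribution function $H$.

We use the loss $\int_0^1|\widehat H-H|$, which is the Wasserstein distance when the total masses agree. If $\widehat H$ is formed from a list of $\sum_iK_i$ estimates, the loss is $m^{-1}$ times the total absolute error of the sorted list. It thus measures the quality of the input to binary segmentation.

Our method starts from the representation

$$
H(u)=\frac{d}{du}\Big\{\frac1m\sum_{i,k}(u-t_{ik})_+\Big\}\quad\text{for almost every }u. \tag{2.3}
$$

Up to a scale factor, the indicator $I(t_{ik}\le u)$ is a slope of the regression curve itself. It can therefore be estimated almost without bias, even when $|u-t_{ik}|$ is far below $n^{-1/2}$. Each such estimate is very noisy, but the noise averages out over individuals.

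## 3 Estimation Procedure

The procedure has three stages. Divide the observations of each individual into three disjoint subsamples of size $n_1=\lfloor n/3\rfloor$. Put

$$
L=\log N,\qquad b=C_b(\log n/n)^{1/2},\qquad \psi(v)=\tau-I(v<0),\qquad \rho_\tau(v)=v\psi(v).
$$

The index $s$ describes the smoothness of the densities. We take $s=1$ for Lipschitz densities, or an integer $s\ge4$ for densities with $s$ bounded derivatives. Define

$$
(\varepsilon,\kappa)=(b,\ 2)\ \text{ if }s=1,\qquad (\varepsilon,\kappa)=\big(n^{-(s-1)/4},\ (3s-1)/4\big)\ \text{ if }s\ge4 .
$$

The tuning constants $C_b$ and $C_\sigma$ are sufficiently large and depend only on $(A,p,\tau,s)$.

**Stage 1. Preliminary estimation.**

For each $i$, let $\tilde\theta_i$ minimize $\sum_j\rho_\tau\{y_{ij}-Q(\theta;x_{ij},\mathbf z_{ij})\}$ over $\Theta$, using the first subsample. Denote its number of kinks by $\tilde K_i$. For $k\le\tilde K_i$, remove the $k$th kink from the fitted curve and record the signs of the residuals:

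$$
\tilde Q_{ik}(x,\mathbf z)=Q(\tilde\theta_i;x,\mathbf z)-\tilde\beta_{ik}(x-\tilde t_{ik})_+,\qquad \psi_{ijk}=\psi\{y_{ij}-\tilde Q_{ik}(x_{ij},\mathbf z_{ij})\}.
$$

**Stage 2. Homogeneity pursuit.**

*Stage 2.1. Individual contrasts.* Let $S_{ik}$ count the observations in the second subsample with $|x_{ij}-\tilde t_{ik}|\le b$ and $|y_{ij}-\tilde Q_{ik}(x_{ij},\mathbf z_{ij})|\le b$. For $s=1$, set

$$
w_{ik}=\frac1{\tilde\beta_{ik}}\min\Big\{\frac{4b^2(n_1+1)}{S_{ik}+1},\ 4A\Big\},\qquad a_{ik}=0. \tag{3.1}
$$

For $s\ge4$, $w_{ik}$ and $a_{ik}$ are functions of $x$. They are also computed from the second subsample, and are defined in (A.2) of the Supplement.

Let $\phi_{u,h}(x)=h^{-1}(1-|x-u|/h)_+$. For $|u-\tilde t_{ik}|\le2b$ and $0<h\le b$, compute from the third subsample

$$
V_{ik}(u,h)=-\frac1{n_1}\sum_j\psi_{ijk}\,(\phi_{u,h}w_{ik})'(x_{ij})-\int\phi_{u,h}\,a_{ik}. \tag{3.2}
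$$

For $s=1$, this is a rescaled difference between the residual signs just to the right and just to the left of $u$.

*Stage 2.2. Pooling.* Let $\tilde M(u)=m^{-1}\#\{(i,k):|\tilde t_{ik}-u|\le2b\}$. We estimate $H_h(u)=\int\phi_{u,h}H$ by

$$
\widehat H_h(u)=\frac{\#\{(i,k):\tilde t_{ik}<u-2b\}}m+\Big[\frac1m\sum_{(i,k):\,|\tilde t_{ik}-u|\le2b}V_{ik}(u,h)\Big]_0^{\tilde M(u)}, \tag{3.3}
$$

where $[\,\cdot\,]_0^M$ denotes truncation to $[0,M]$. The margin of error is

$$
\sigma_h(u)=C_\sigma\Big[\min\Big\{\tilde M(u),\Big(\frac{\tilde M(u)L}{Nh^3}\Big)^{1/2}\Big\}+\varepsilon\tilde M(u)+n^{-s}\Big].
$$

Let $(v,h)$ range over the grid on which $v\in[-1,2]$ and $h\in(0,b]$ are multiples of $1/N$. For $u\in[0,1]$, define the band

$$
H^-(u)=0\vee\max_{v+h\le u}\{\widehat H_h(v)-\sigma_h(v)\},\qquad H^+(u)=A\wedge\min_{v-h>u}\{\widehat H_h(v)+\sigma_h(v)\}. \tag{3.4}
$$

REMARK 1: Only the individuals with a preliminary kink near $u$ contribute noise to (3.3). When the kinks are spread out, they make up a fraction of about $n^{-1/2}$ of the panel. This is why $mn^{3/2}$ replaces $mn$ in the last two terms of (1.1).

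**Stage 3. Final estimation.**

Consider the nondecreasing right-continuous step functions on $[0,1]$ that vanish at $0$ and lie between $H^-$ and $H^+$. Let $\widehat H$ be one with the fewest jumps, and put $\widehat H=0$ if there is none. Denote its jump points by $\widehat t_{(1)}<\dots<\widehat t_{(\widehat G)}$.

REMARK 2: The procedure does not use $G$, the shares or the distances between groups. It does use $A$ and $s$. The proofs establish that suitable $C_b$ and $C_\sigma$ exist, and we do not calibrate them for numerical work.

## 4 Asymptotic Properties

Conditions (C1)–(C3) are stated in Section A of the Supplement. They require independent sampling, bounded and nondegenerate covariates, and a density of $(x_{ij},e_{ij})$ given $\mathbf z_{ij}$ that has smoothness $s$ and is bounded away from zero at $e=0$. All of these distributions may vary with $i$. The positive constants $c$, $C$, $C_0$ and $n_0$ depend only on $(A,p,\tau,s)$.

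The lower bounds for kinks hold already in the *benchmark model*

$$
y_{ij}=(x_{ij}-t_i)_++e_{ij}, \tag{4.1}
$$

in which $x_{ij}$ is uniform, $e_{ij}$ is normal with unit variance, and only the $t_i$ are unknown. Let $\mathcal P_G$ be the class of panels that satisfy (C1)–(C3) and have at most $G$ distinct kink values.

**Theorem 4.1.** *(Optimal rate). Let $n\ge n_0$, $m\le n^\kappa$ and $G\ge2$, and let $R$ be given by (1.1). Then*

$$
cL^{-2}R\ \le\ \inf_{\check H}\sup_{\mathcal P_G}E\int_0^1|\check H-H|\ \le\ CL^3R,
$$

*where the infimum is over all estimators. The lower bound holds for every $m$, and within the benchmark model. If $n\le m\le n^\kappa$, the estimator $\widehat H$ of Section 3 attains the upper bound for all $G$ simultaneously.*

For fixed $G$, the cube-root term takes over from the mixture rate when $m$ exceeds the order $n^{(2G-1)/(4G-5)}$. This exponent equals $1$ at $G=2$ and decreases to $1/2$. For $m\ge n$ there are three regimes.

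| Number of kink values | Order of $R$ |
|---|---|
| $G\le(m/\sqrt n)^{1/5}$ | $\{G^2/(mn)\}^{1/3}$ |
| $(m/\sqrt n)^{1/5}\le G\le(mn^{3/2})^{1/5}$ | $\{G/(mn^{3/2})\}^{1/4}$ |
| $G\ge(mn^{3/2})^{1/5}$ | $(mn^{3/2})^{-1/5}$ |

The last row includes complete heterogeneity. Beyond $(mn^{3/2})^{1/5}$ groups, therefore, a common structure improves the rate by at most logarithmic factors.

We turn next to inference. The following two theorems do not restrict $m$ relative to $n$.

**Theorem 4.2.** *(Confidence band). Under (C1)–(C3), let $n\ge n_0$ and let $G\ge1$ be the true number of kink values. With probability at least $1-1/N$, we have $H^-\le H\le H^+$ on $[0,1]$, $\widehat G\le G$, and*

$$
\int_0^1(H^+-H^-)\le C\min\Big\{b,\ \Big(\frac{G^2L}N\Big)^{1/3},\ \Big(\frac{GbL}N\Big)^{1/4},\ \Big(\frac{bL}N\Big)^{1/5}\Big\}+Cb\varepsilon .
$$

For $n\le m\le n^\kappa$ and $G\ge2$, this area matches the lower bound of Theorem 4.1 up to logarithms. In that range, validity under arbitrary heterogeneity costs no power of $m$ or $n$.

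**Theorem 4.3.** *(Recovery of the groups).*

*(1) Under (C1)–(C3), let $n\ge n_0$ and put*

$$
\pi=\min_\ell\mu\{t_{(\ell)}\},\qquad M^*=\sup_u\mu[u-5b,u+5b],\qquad \Delta_*=\min\Big\{b,\Big(\frac{M^*L}{N\pi^2}\Big)^{1/3}\Big\}.
$$

*Suppose that $\pi\ge C_0(\varepsilon M^*+n^{-s})$ and that the kink values are more than $2C_0\Delta_*$ apart. Then, with probability at least $1-1/N$,*

$$
\widehat G=G\qquad\text{and}\qquad\max_\ell|\widehat t_{(\ell)}-t_{(\ell)}|\le C_0\Delta_* .
$$

*(2) Fix $G\ge2$, let $m\to\infty$, and let $\Delta=o(\min\{n^{-1/2}m^{-1/(4G-4)},N^{-1/3}\})$. Consider the benchmark panels with $G-1$ or $G$ kink values, shares at least $4^{1-G}$ and gaps at least $\Delta$. Over these panels, every estimator of the number of values has maximal error probability at least $1/2-o(1)$.*

Since $M^*\le A$, part (1) recovers groups with shares bounded below at a separation of order $(L/N)^{1/3}$, once $n$ exceeds a constant that depends on the shares. For fixed $G$ and $m\ge n^{(2G-2)/(4G-7)}$, part (2) shows that only the factor $L^{1/3}$ could be improved.

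Part (1) also allows many groups. Suppose that $m\le n^\kappa$ and that each individual has one kink, with equal shares on $G\ge1/b$ equally spaced points spanning $[1/4,3/4]$. Then $M^*\le Cb$, and the conditions hold whenever $G\le c\{N/(bL)\}^{1/5}$.

REMARK 3: The groups can be recovered when their members cannot. In (4.1), let each $t_i$ equal $t$ or $t+\Delta$ independently with probability $1/2$. The two possible laws of an individual have Kullback–Leibler divergence at most $n\Delta^2/2$. By Pinsker's inequality, any rule misclassifies that individual with probability at least $1/2-\sqrt n\Delta/4$. For $\Delta$ of order $(L/N)^{1/3}$, this bound tends to $1/2$ when $m/(L\sqrt n)\to\infty$.

For comparison, we record the form that the known mixture lower bounds take for the slopes $\alpha_{ik}=\beta_{i0}+\dots+\beta_{i,k-1}$, $1\le k\le K_i+1$. Define $H_\alpha$ from these slopes as in (2.2).

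**Theorem 4.4.** *(Slopes). Let $n\ge n_0$ and $G\ge2$. Over the panels that satisfy (C1)–(C3) and have at most $G$ distinct slopes,*

$$
\inf_{\check H}\sup E\int|\check H-H_\alpha|\ \ge\ cL^{-2}n^{-1/2}m^{-1/(4G-2)} .
$$

Theorems 4.1 and 4.4 show that kink points and slopes have different statistical limits in wide panels, although their individual estimators converge at the same rate.

REMARK 4: Suppose that each individual series is strictly stationary and $\beta$-mixing, with coefficients at most $Ae^{-k/A}$, instead of i.i.d. Keep one observation in every $\lceil CL\rceil$. The thinned panel is within total variation distance $1/N$ of one with independent observations (Yu, 1994). Our upper bounds then hold with $n$ replaced by $\lfloor n/\lceil CL\rceil\rfloor$ in both conditions and conclusions, and with an additional $O(1/N)$ in risks and error probabilities.

## Supplement

### A Notations and Conditions

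**(C1)** The individuals are independent. For each $i$, the observations are i.i.d. and follow (2.1) with $\theta_i\in\Theta$.

**(C2)** The law $\lambda_i$ of $\mathbf z_{ij}$ is supported in $\{\|\mathbf z\|\le A\}$, and its covariance matrix has eigenvalues at least $1/A$. Given $\mathbf z_{ij}$, the covariate $x_{ij}$ has a density bounded by $A$.

**(C3)** Given $\mathbf z_{ij}=\mathbf z$, the pair $(x_{ij},e_{ij})$ has a density $f_i(x,e|\mathbf z)$ on $[0,1]\times\mathbb R$. It is bounded by $A$, is $A$-Lipschitz in $(x,e)$, and satisfies $f_i(x,0|\mathbf z)\ge1/A$. If $s\ge4$, its partial derivatives in $(x,e)$ up to order $s$ are continuous and bounded by $A$.

In the benchmark model, $t_i\in[1/4,3/4]$, the error has $\tau$th quantile zero, and $\mathbf z_{ij}$ is uniform on $\{-1,1\}^p$. The variables $x_{ij}$, $\mathbf z_{ij}$ and $e_{ij}$ are independent. We take $A$ large enough for this model to satisfy (C1)–(C3).

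Throughout, $n\ge n_0$. The constants $c$, $C$ and those in $O(\cdot)$ depend only on $(A,p,\tau,s)$. Note that $n^{-s}\le b\varepsilon$. Let $\mathcal F_1$ be generated by the first subsamples, and $\mathcal F_2$ by the first two. For bounded functions $v$ and $D$ of $(x,\mathbf z)$, the quantile restriction gives

$$
E\{v\,\psi(e_{ij}+D)\}=\iint v\int_{-D}^0f_i(x,e|\mathbf z)\,de\,dx\,\lambda_i(d\mathbf z). \tag{A.1}
$$

**The weights for $s\ge4$.** Fix $(i,k)$, write $\tilde t=\tilde t_{ik}$, and put $\eta=n^{-1/4}$ and

$$
\mathcal I=[\tilde t-3b,\tilde t+3b],\qquad\mathcal I_0=[\tilde t-2\eta,\tilde t-\eta],\qquad\mathcal I_1=[\tilde t+\eta,\tilde t+2\eta].
$$

For $\nu\in\{0,1\}$, let $\omega_{\nu,0},\dots,\omega_{\nu,s-1}$ be the orthonormal polynomials of $L^2(\mathcal I_\nu)$, regarded as polynomials on $\mathbb R$. From the second subsample take disjoint blocks $l=0,\dots,3s$, each of size $\lfloor n_1/(3s+1)\rfloor$. Let $P_{\nu,l}(x)$ be the average over block $l$ of

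$$
\psi_{ijk}\,I(x_{ij}\in\mathcal I_\nu)\sum_{d<s}\omega_{\nu,d}(x_{ij})\,\omega_{\nu,d}(x).
$$

With $\Gamma_l=P'_{1,l}-P'_{0,l}$, define on $\mathcal I$

$$
w_{ik}=\frac1{\Gamma_0}\sum_{d=0}^{3s-1}\prod_{l=1}^d\Big(1-\frac{\Gamma_l}{\Gamma_0}\Big),\qquad a_{ik}=w_{ik}P'_{0,3s}. \tag{A.2}
$$

Both functions are replaced by zero unless the following bounds hold on $\mathcal I$ for all $\nu$ and $l$:

$$
|\Gamma_0|\ge1/(2A^2),\qquad|P'_{\nu,l}|\le2A^2,\qquad|P''_{\nu,l}|\le1/b. \tag{A.3}
$$

### B Proofs of the Upper Bounds

Call individual $i$ *good* if $\tilde K_i=K_i$ and $\|\tilde\theta_i-\theta_i\|\le b$, and *bad* otherwise.

**Lemma B.1.** *Each individual is bad with probability at most $n^{-2s-3}$. With probability at least $1-1/(2N)$, at most $mn^{-s}$ individuals are bad.*

*Proof.* Let $\dot Q(\theta)$ be the vector with entries $1$, $x$, $(x-t_k)_+$, $\mathbf z$ and $-\beta_kI(x>t_k)$. For $\theta,\theta'\in\Theta_K$ with $\delta=\|\theta'-\theta\|$, write

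$$
Q(\theta')-Q(\theta)=\dot Q(\theta)^{\mathrm T}(\theta'-\theta)+\mathrm{rem}. \tag{B.1}
$$

The remainder is $O(\delta)$ if $x$ lies between some $t_k$ and $t_k'$, and is $O(\delta^2)$ otherwise. Under $dx\otimes\lambda_i$, its $L^1$ norm is therefore $O(\delta^2)$ and its $L^2$ norm is $O(\delta^{3/2})$.

Let $d(\theta,\theta')=1\wedge\|\theta-\theta'\|$ if the numbers of kinks agree, and $d(\theta,\theta')=1$ otherwise. We claim that the Gram matrix of $\dot Q(\theta)$ in $L^2(dx\otimes\lambda_i)$ has eigenvalues at least $c$, and that

$$
c\,d(\theta,\theta')\le\|Q(\theta)-Q(\theta')\|_2\le\sup|Q(\theta)-Q(\theta')|\le C\,d(\theta,\theta'). \tag{B.2}
$$

The upper bounds are immediate. By (C2), $\|a(x)+\mathbf z^{\mathrm T}v\|_2^2\ge c(\|a\|_2^2+\|v\|^2)$ for every function $a$ and vector $v$, so it suffices to prove the lower bounds without $\mathbf z$. The entries of $\dot Q(\theta)$ are then linearly independent, and their Gram matrix is continuous on the compact set $\Theta_K$. This gives the eigenvalue bound and, by (B.1), gives (B.2) for small $d$. For the remaining pairs, (B.2) follows by compactness, because $Q(\theta)$ determines $\theta\in\Theta$.

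Let $D=Q(\theta_i)-Q(\theta)$ and $d=d(\theta,\theta_i)$. The loss difference $\rho_\tau(e_{ij}+D)-\rho_\tau(e_{ij})$ is bounded by $Cd$. By (A.1) and (B.2), its mean is

$$
\iint\int_0^D\int_{-v}^0f_i\,de\,dv\,dx\,d\lambda_i\ \ge\ c\|D\|_2^2\ \ge\ cd^2,
$$

since $D$ is bounded and $f_i\ge1/(2A)$ for $|e|\le1/(2A^2)$. By Hoeffding's inequality, its sample average falls below half its mean with probability at most $\exp(-cnd^2)$.

Take a $1/n$-net of $\Theta$ with at most $n^C$ points, and apply this bound to the net points with $d\ge b/2$. If $C_b$ is large, the total exceptional probability is at most $n^{-2s-3}$. Outside the exceptional event, every $\theta$ with $d>b$ has average loss difference at least $cb^2-C/n>0$, so it is not a minimizer.

Finally, let $k=\lfloor mn^{-s}\rfloor+1$. The probability of at least $k$ bad individuals is at most

$$
(emn^{-2s-3}/k)^k\le n^{-(s+2)k}\le n^{-s-2}/k\le1/(nN).\qquad\square
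$$

Fix $(i,k)$ with $k\le\tilde K_i$, let $D=Q(\theta_i)-\tilde Q_{ik}$, and define

$$
r(x)=\int\int_{-D(x,\mathbf z)}^0f_i(x,e|\mathbf z)\,de\,\lambda_i(d\mathbf z). \tag{B.3}
$$

The function $r$ is $C$-Lipschitz whether or not $i$ is good. By (A.1) and integration by parts,

$$
E\{V_{ik}(u,h)\mid\mathcal F_2\}=\int\phi_{u,h}\,(w_{ik}r'-a_{ik}). \tag{B.4}
$$

**Lemma B.2.** *On $\mathcal I=[\tilde t_{ik}-3b,\tilde t_{ik}+3b]$, we have $|w_{ik}|+|a_{ik}|+b|w_{ik}'|\le C$. If $i$ is good, then for almost every $x\in\mathcal I$,*

$$
E\{w_{ik}(x)r'(x)-a_{ik}(x)\mid\mathcal F_1\}=I(x>t_{ik})+O(\varepsilon).
$$

*Proof.* The first claim follows from (3.1) or (A.3). For the second, condition on $\mathcal F_1$ and drop the subscripts $ik$.

The interval $|x-\tilde t|\le1/(2A)$ contains no other true or estimated kink of individual $i$. On it, $D=D_0+\beta(x-t)_+$, where $D_0$ is affine in $x$ and $|D_0|+|\partial_xD_0|\le Cb$. Put $D_1=D_0+\beta(x-t)$, and define $r_\nu$ by (B.3) with $D_\nu$ in place of $D$. Then $r=r_0$ to the left of $t$, and $r=r_1$ to its right.

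On $\mathcal I$ we have $D_\nu=O(b)$. The Lipschitz property of $f_i$ therefore gives, for $x,x'\in\mathcal I$,

$$
r_\nu(x')-r_\nu(x)=\int\{f_i(t,0|\mathbf z)+O(b)\}\{D_\nu(x',\mathbf z)-D_\nu(x,\mathbf z)\}\,\lambda_i(d\mathbf z)+O(b|x'-x|).
$$

Writing $\bar f=\int f_i(t,0|\mathbf z)\lambda_i(d\mathbf z)\in[1/A,A]$, we obtain

$$
r_\nu'=\nu\beta\bar f+O(b)\quad\text{almost everywhere on }\mathcal I,\qquad\nu=0,1. \tag{B.5}
$$

*The case $s=1$.* The count $S$ is binomial with success probability $P=4b^2\{\bar f+O(b)\}$, and

$$
E\frac{n_1+1}{S+1}=\frac{1-(1-P)^{n_1+1}}{P}.
$$

The truncation in (3.1) acts only if $S\le n_1P/2$. For large $C_b$, this event has probability at most $e^{-n_1P/8}\le n^{-2}$, and also $(1-P)^{n_1+1}\le n^{-2}$. The untruncated weight is at most $C\log n$ in absolute value. Hence $Ew=1/(\beta\bar f)+O(b)$, and (B.5) proves the claim.

*The case $s\ge4$.* The functions $r_\nu$ have $s$ bounded derivatives. The mean $\bar P_\nu=EP_{\nu,l}$ is the $L^2(\mathcal I_\nu)$ projection of $r_\nu$ on the polynomials of degree less than $s$. For $|x-\tilde t|\le2\eta$, the $j$th derivative of $\omega_{\nu,d}$ is $O(\eta^{-j-1/2})$. The projection reproduces the Taylor polynomial of $r_\nu$ at $\tilde t$ of degree $s-1$, whose error is $O(\eta^s)$. Consequently, on $\mathcal I$,

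$$
\bar P_\nu'=r_\nu'+O(\eta^{s-1})=r_\nu'+O(\varepsilon),\qquad\bar P_\nu''=O(1). \tag{B.6}
$$

Each coefficient of $P_{\nu,l}$ in the basis $\omega_{\nu,d}$ is an average of terms bounded by $C\eta^{-1/2}$, with variance at most $C$. Let $E_l$ be the event that all coefficients from block $l$ are within $n^{-0.49}$ of their means. Bernstein's inequality gives $P(E_l^c)\le C\exp(-cn^{0.02})$. On $E_l$, throughout $\mathcal I$,

$$
|P'_{\nu,l}-\bar P_\nu'|\le Cn^{-1/9},\qquad|P''_{\nu,l}|\le Cn^{1/4}.
$$

Together with (B.5) and (B.6), this shows that (A.3) holds on $\bigcap_lE_l$.

Let $w^\circ$ and $a^\circ$ be the expressions (A.2) multiplied by the indicator of $E_0$, without the rule (A.3). They are bounded by $n^C$, and they equal $w$ and $a$ on $\bigcap_lE_l$. Their means thus differ from those of $w$ and $a$ by $O(\varepsilon)$.

Put $\bar\Gamma=\bar P_1'-\bar P_0'$, which is bounded away from zero. On $E_0$, independence of the blocks gives

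$$
E(w^\circ\mid\text{block }0)=\frac{1-(1-\bar\Gamma/\Gamma_0)^{3s}}{\bar\Gamma}=\frac1{\bar\Gamma}+O(n^{-s/3}).
$$

Block $3s$ is not used in $w^\circ$, so $Ea^\circ=\bar P_0'Ew^\circ$. It follows that

$$
E(wr'-a)=\frac{r'-r_0'}{r_1'-r_0'}+O(\varepsilon)=I(x>t)+O(\varepsilon).\qquad\square
$$

**Lemma B.3.** *There is an event $\mathcal E$ with $P(\mathcal E)\ge1-1/N$ on which at most $mn^{-s}$ individuals are bad and $|\widehat H_h(v)-H_h(v)|\le\sigma_h(v)$ at every grid point $(v,h)$.*

*Proof.* Condition on $\mathcal F_1$, and suppose that at most $mn^{-s}$ individuals are bad. Fix $(v,h)$ and write (3.3) as $Z+[U]_0^{\tilde M}$. Each individual contributes at most one term to $U$, because $4b<1/A$.

For a good individual, $\int\phi_{v,h}(x)I(x>t_{ik})\,dx$ equals $1$ if $\tilde t_{ik}<v-2b$, and equals $0$ if $\tilde t_{ik}>v+2b$. Thus $H_h(v)-Z$ is within $Cn^{-s}$ of $[0,\tilde M]$. By (B.4) and Lemma B.2, we also have

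$$
Z+E(U\mid\mathcal F_1)=H_h(v)+O(\varepsilon\tilde M+n^{-s}).
$$

Since truncation is a contraction,

$$
|\widehat H_h(v)-H_h(v)|\le\min\{\tilde M,\ |U-E(U\mid\mathcal F_1)|\}+C(\varepsilon\tilde M+n^{-s}).
$$

If $\tilde MNh^3\le L$, this is already at most $\sigma_h(v)$. Suppose that $\tilde MNh^3>L$.

The variable $mE(U\mid\mathcal F_2)$ is a sum of $m\tilde M$ independent bounded terms. By Hoeffding's inequality, except with probability $N^{-5}$,

$$
|E(U\mid\mathcal F_2)-E(U\mid\mathcal F_1)|\le C(\tilde ML/m)^{1/2}.
$$

Given $\mathcal F_2$, $U$ is a constant plus $m\tilde Mn_1$ independent terms. Each term is bounded by $C/(Nh^2)$ and is nonzero with probability at most $Ch$. By Bernstein's inequality, except with probability $N^{-5}$,

$$
|U-E(U\mid\mathcal F_2)|\le C\{\tilde ML/(Nh^3)\}^{1/2}+CL/(Nh^2).
$$

Both bounds are $O(\{\tilde ML/(Nh^3)\}^{1/2})$, because $nh^3\le1$ and $\tilde MNh\ge L$. A union bound over at most $4N^2$ grid points, together with Lemma B.1, completes the proof. $\square$

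**Proof of Theorem 4.2.** Work on $\mathcal E$. Monotonicity gives $H(v-h)\le H_h(v)\le H(v+h)$, so $H^-\le H\le H^+$. Then $H$ is feasible in Stage 3, and $\widehat G\le G$.

Let $M(u)=\mu[u-5b,u+5b]$, so that $M\le A$ and $\int M\le10Ab$. If $|v-u|\le2b$, then $\tilde M(v)\le M(u)+An^{-s}$. Take $u\in[0,1]$ and any $h\in[1/N,b]$. Round $h$ down to a grid value $h'\ge h/2$, and use in (3.4) grid points from $(u-2h',u-h']$ and $(u+h',u+2h']$. This gives

$$
H(u-3h)-e_h(u)\le H^-(u),\qquad H^+(u)\le H(u+3h)+e_h(u), \tag{B.7}
$$

where

$$
e_h(u)=C\Big[\min\Big\{M(u),\Big(\frac{M(u)L}{Nh^3}\Big)^{1/2}\Big\}+\varepsilon M(u)+n^{-s}\Big].
$$

Here we used that $x\mapsto\min\{x,(ax)^{1/2}\}$ is nondecreasing and 1-Lipschitz for every $a>0$. Taking $h=b$ and integrating shows that the area of the band is at most $Cb$.

Now fix $h\in[1/N,b]$, and let $d(u)$ be the distance from $u$ to the nearest kink value. Apply (B.7) with the bandwidth $h(u)=b\wedge\{h\vee d(u)/4\}$. If $h(u)>h$, then $H$ is constant on $[u-3h(u),u+3h(u)]$. The increments of $H$ therefore contribute at most $\int\mu[u-3h,u+3h]\,du\le6Ah$ to the area. If $M(u)>0$, then $d(u)\le5b$ and $h(u)\ge\{h\vee d(u)\}/5$. Hence

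$$
\int_0^1(H^+-H^-)\le C\{h+(L/N)^{1/2}W+b\varepsilon\},\qquad W=\int_0^1M^{1/2}(h\vee d)^{-3/2}.
$$

Summing over the $G$ kink values gives $\int(h\vee d)^{-3/2}\le6Gh^{-1/2}$ and $\int(h\vee d)^{-3}\le3Gh^{-2}$. Also, $\int_0^1(h\vee d)^{-3}\le h^{-3}$. Combine the first of these with $M\le A$, and the other two with the Cauchy–Schwarz inequality and $\int M\le10Ab$. We obtain

$$
W\le C\min\{Gh^{-1/2},\ (Gb)^{1/2}h^{-1},\ b^{1/2}h^{-3/2}\}.
$$

Let $h_*=\min\{(G^2L/N)^{1/3},(GbL/N)^{1/4},(bL/N)^{1/5}\}$, which is at least $1/N$. If $h_*\le b$, the choice $h=h_*$ gives $(L/N)^{1/2}W\le Ch_*$. If $h_*>b$, the bound $Cb$ applies. $\square$

**Proof of Theorem 4.3(1).** Work on $\mathcal E$, and let $t$ be a kink value. Put $h=C_1\{M^*L/(N\pi^2)\}^{1/3}$ with $C_1\ge1$ large, and take $C_0\ge6C_1$ large. We have $h\ge1/N$, because $\pi\le1$ and $M^*\ge\pi$.

If $h\le b$, then $e_h<\pi/2$ everywhere, and (B.7) gives

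$$
H^+(t-4h)<H(t)-\pi/2<H^-(t+4h).
$$

If $h>b$, then $b\le C_1\Delta_*$ and the gaps exceed $12b$. Hence $M(t\pm6b)=0$ and $e_b(t\pm6b)<\pi/2$. The same display then holds with $6b$ in place of $4h$.

In both cases, every step function in the band jumps within $C_0\Delta_*$ of $t$. These $G$ neighbourhoods are disjoint and $\widehat G\le G$. So $\widehat H$ has exactly one jump in each of them and no other jump. $\square$

**Proof of the upper bound in Theorem 4.1.** Denote the four terms of (1.1) by $R_1,\dots,R_4$. Since $m\le n^\kappa$, we have $L\le C\log n$, and each $R_j$ is at least $\max\{n^{-(\kappa+1)/3},1/N\}$. Also, $b\varepsilon\le CLn^{-(\kappa+1)/3}$. The loss of $\widehat H$ never exceeds $A$, so Theorem 4.2 gives

$$
E\int_0^1|\widehat H-H|\le CL\min\{n^{-1/2},R_2,R_3,R_4\}. \tag{B.8}
$$

For a panel without kinks, (B.8) follows directly from (B.7).

If $G>\log n$, then $n^{-1/2}\le CR_1$. If $G\le\log n$ and $m\ge n$, then $R_2\le G^{2/3}n^{-1/2}m^{-1/6}\le LR_1$. In both cases the right side of (B.8) is at most $CL^2R$. For $G\le\log n$ and $m<n$, we construct a second estimator with risk at most $CL^3R_1$. One then uses whichever estimator has the smaller bound.

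We need Proposition 1 of Wu and Yang (2020):

> If two probability measures on $[-1,1]$ have at most $G$ atoms each, and their first $2G-1$ moments differ by at most $\delta$, then their Wasserstein distance is at most $CG\delta^{1/(2G-1)}$.

All individuals are good except with probability $n^{-4}$, and the exceptional event contributes $O(n^{-4})$ to the risk. Condition on $\mathcal F_1$ and assume that all are good.

*Step 1: Independent estimates with small bias.* From the observations of individual $i$ outside the first subsample, form $2G-1$ pairs of disjoint blocks. Their common size $n_2$ can be taken to be at least $cn/\log n$, so that $1/n_2\le Cb^2$. Put $\tilde e=y-Q(\tilde\theta_i)$ and $\dot Q=\dot Q(\tilde\theta_i)$. From the two blocks of a pair, compute respectively

$$
\widehat\Sigma=\frac1{2bn_2}\sum I(|\tilde e|\le b)\,\dot Q\dot Q^{\mathrm T},\qquad U=\frac1{n_2}\sum\psi(\tilde e)\,\dot Q.
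$$

Let $\Sigma=\iint f_i(x,0|\mathbf z)\dot Q\dot Q^{\mathrm T}dx\,d\lambda_i$. By the proof of Lemma B.1, its eigenvalues are at least a constant $c_1>0$. By (C3), (A.1) and (B.1),

$$
E\widehat\Sigma=\Sigma+O(b),\qquad E\|\widehat\Sigma-\Sigma\|^2\le Cb,\qquad EU=\Sigma(\theta_i-\tilde\theta_i)+O(b^2),\qquad E\|U\|^2\le Cb^2 .
$$

Let $\widehat\Sigma^-=\widehat\Sigma^{-1}$ if the eigenvalues of $\widehat\Sigma$ are at least $c_1/2$, and let $\widehat\Sigma^-=0$ otherwise. In either case,

$$
\widehat\Sigma^-=\Sigma^{-1}-\Sigma^{-1}(\widehat\Sigma-\Sigma)\Sigma^{-1}+O(\|\widehat\Sigma-\Sigma\|^2),
$$

so $E\widehat\Sigma^-=\Sigma^{-1}+O(b)$. By independence, $\tilde\theta_i+\widehat\Sigma^-U$ has bias $O(b^2)$ and mean squared error $O(b^2)$. The pairs thus give independent estimates $t^{[1]}_{ik},\dots,t^{[2G-1]}_{ik}$ of each $t_{ik}$ with these properties.

*Step 2: Local moment matching.* Sort the $\tilde t_{ik}$ and cut the list at gaps larger than $2b$. Estimates of the same kink value stay together, so there are at most $G$ clusters. Consider a cluster with $m'$ members and smallest member $a$. The $b$-neighbourhoods of its members form an interval, which is covered by the $2b$-neighbourhoods of at most $G$ kink values. Hence $\xi_{ik}=(t_{ik}-a)/(4Gb)$ lies in $[-1,1]$ for every member. No individual appears twice in the cluster, because $8Gb<1/A$.

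For $q\le2G-1$, estimate the $q$th empirical moment of the $\xi_{ik}$ by the cluster average of

$$
\prod_{l=1}^q\frac{t_{ik}^{[l]}-a}{4Gb}.
$$

These products are independent across members, with means $\xi_{ik}^q+O(C^qb)$ and variances at most $C^q$. Since $m'\le n$, the largest moment error $\delta$ satisfies

$$
E\delta\le C^G(m'^{-1/2}+b)\le C^G(\log n/m')^{1/2}.
$$

Choose a probability measure on $[-1,1]$ with at most $G$ atoms whose moments are closest to these estimates in the maximum norm. Its moments are within $2\delta$ of the true ones. Map it back to the original scale and give it mass $m'/m$. By the quoted proposition and Jensen's inequality, the cluster contributes at most

$$
C(m'/m)\,G^2b\,(\log n/m')^{1/(4G-2)}
$$

to the risk. By concavity, the sum of $(m'/m)^{1-1/(4G-2)}$ over the clusters is at most $AG^{1/(4G-2)}\le C$. The total risk is therefore at most $CG^2b(\log n)^{1/6}m^{-1/(4G-2)}\le CL^3R_1$. $\square$

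### C Proofs of the Lower Bounds

Let $P_t$ be the law of one individual in the benchmark model, and let $P_\Pi=\int P_t\,\Pi(dt)$. The next lemma splits the information about $\Pi$ into a regular part and a part due to the kink. Matching moments reduces only the first.

**Lemma C.1.** *Let $\Pi$ and $\Pi'$ be probability measures on a subinterval of $[1/4,3/4]$ of length at most $\ell=n^{-1/2}$. Let this interval contain $[a,a+h]$, where $h\le\ell/2$. Suppose that $\Pi'-\Pi=(\nu_+-\nu_-)/J$, where $\nu_\pm$ are probability measures on $[a,a+h]$ with equal moments of all orders less than $q$. Then, for an absolute constant $C$,*

$$
\mathrm{KL}(P_{\Pi'},P_\Pi)\le CJ^{-2}\{(nh^2)^q+nh^3\}.
$$

*If the regression function $(x-t)_+$ is replaced by $tx$, the term $nh^3$ can be omitted.*

*Proof.* Put $\nu=\nu_+-\nu_-$, $\bar Q(x)=\int(x-t)_+\Pi(dt)$ and $d_t(x)=(x-t)_+-\bar Q(x)$. Then $|d_t|\le\ell$ for $t$ in the interval. Take as reference the model with regression function $\bar Q$. The likelihood ratio of $P_t$ is

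$$
Z_t=\exp\sum_{j=1}^n\{d_t(x_j)\xi_j-d_t(x_j)^2/2\},
$$

where the $\xi_j$ are standard normal under the reference. Since $\int d_t\,\Pi(dt)=0$, Jensen's inequality gives $\int Z_t\,\Pi(dt)\ge e^{-1/2}$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we obtain

$$
\mathrm{KL}(P_{\Pi'},P_\Pi)\le\frac{e^{1/2}}{J^2}\iint\Psi(t,u)^n\,\nu(dt)\nu(du),\qquad\Psi(t,u)=\int_0^1e^{d_t(x)d_u(x)}dx.
$$

*The regular part.* Let $d_t^\circ(x)=d_a(x)-(t-a)I(x>a+h)$, and define $\Psi^\circ$ from $d^\circ$ in the same way. The function $(\Psi^\circ)^n$ is entire, and is bounded by $e^4$ for complex $t,u$ with $|t-a|,|u-a|\le\ell$. By Cauchy's estimates, its coefficient of $(t-a)^j(u-a)^k$ is at most $e^4\ell^{-j-k}$ in modulus. The integral $\int(t-a)^j\nu(dt)$ vanishes for $j<q$, and is at most $h^j$ in modulus otherwise. Therefore

$$
\Big|\iint(\Psi^\circ)^n\,d\nu\,d\nu\Big|\le e^4\Big\{\sum_{j\ge q}(h/\ell)^j\Big\}^2\le4e^4(nh^2)^q .
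$$

For the regression function $tx$, $d_t$ is itself affine in $t$. This argument then applies directly to $\Psi$, which proves the last assertion of the lemma.

*The part due to the kink.* For $t\in[a,a+h]$, the functions $d_t$ and $d_t^\circ$ agree outside $[a,a+h]$. On $[a,a+h]^2$, therefore,

$$
\Omega=\Psi-\Psi^\circ=\int_a^{a+h}\{e^{d_td_u}-e^{d_a^2}\}\,dx.
$$

For almost every $x$,

$$
\partial_te^{d_td_u}=-I(x>t)\,d_ue^{d_td_u},\qquad\partial_t\partial_ue^{d_td_u}=I(x>t\vee u)(1+d_td_u)e^{d_td_u}.
$$

It follows that

$$
|\Omega|\le Ch^2\ell,\qquad|\partial_t\Omega|+|\partial_u\Omega|\le Ch\ell,\qquad|\partial_t\partial_u\Omega|\le Ch.
$$

For $v\in[0,1]$, the function $\Psi^\circ+v\Omega$ lies in $[e^{-4/n},e^{4/n}]$. Its first derivatives are $O(\ell)$, and its mixed derivative is $O(1)$. As $n\ell^2=1$, the power $Y_v=(\Psi^\circ+v\Omega)^{n-1}$ is $O(1)$, with first derivatives $O(\ell^{-1})$ and mixed derivative $O(\ell^{-2})$. Now put

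$$
\Phi=\Psi^n-(\Psi^\circ)^n=n\int_0^1\Omega\,Y_v\,dv.
$$

The product rule gives $|\partial_t\partial_u\Phi|\le Cn(h+h^2/\ell)\le Cnh$. Since $\nu$ has total mass zero,

$$
\iint\Phi\,d\nu\,d\nu=\int_a^{a+h}\!\!\int_a^{a+h}\partial_t\partial_u\Phi(t,u)\ \nu(t,a+h]\ \nu(u,a+h]\,dt\,du\le Cnh^3.\qquad\square
$$

**Proof of the lower bound in Theorem 4.1.** We use Assouad's method (see Tsybakov, 2009), in a form adapted to the realized function $H$.

*Step 1: The prior.* For a small absolute constant $c_0>0$, put

$$
g=\min\{G,2+\lceil\log m\rceil\},\qquad h=c_0R/g,
$$

$$
T=\min\{\lfloor G/g\rfloor,\lfloor1/(2h)\rfloor\},\qquad J=\min\{T,\lfloor\ell/h\rfloor\},\qquad B=\lfloor T/J\rfloor .
$$

The integers $T$, $J$ and $B$ are positive. Place $B$ non-overlapping blocks in $[1/4,3/4]$, each consisting of $J$ adjacent cells of length $h$. A block has length at most $\ell$.

In a cell $[a,a+h]$, give the point $a+(l+1/2)h/(2g)$ the mass $2^{2-2g}\binom{2g-1}{l}$, for $l=0,\dots,2g-1$. The even $l$ form a probability measure $\nu_+$, and the odd $l$ form a probability measure $\nu_-$. Each has $g$ atoms. Their difference is a multiple of a finite difference of order $2g-1$, so their moments of orders less than $2g-1$ agree.

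Attach an independent uniform sign $\sigma_\iota$ to each cell $\iota$. Assign the individuals to blocks deterministically, with at most $\lceil m/B\rceil$ in each. Individual $i$ independently picks a uniform cell $\iota(i)$ of its block, and draws $t_i$ from the measure $\nu_{\sigma_{\iota(i)}}$ of that cell. Every resulting panel has at most $BJg\le G$ kink values.

*Step 2: Reduction to testing.* For each cell $\iota$, let $\zeta_\iota$ be the 1-Lipschitz zigzag function that vanishes outside the cell and equals $(-1)^lh/(4g)$ at its $l$th point. Then

$$
-\int\zeta_\iota'H=\int\zeta_\iota\,d\mu=\sigma_\iota\,\frac h{4g}\,\frac{\#\{i:\iota(i)=\iota\}}m .
$$

Given an estimator $\check H$, let $\check\sigma_\iota$ be the sign of $-\int\zeta_\iota'\check H$, with zero counted as positive. The cells do not overlap, so

$$
\int_0^1|\check H-H|\ \ge\ \frac h{4gm}\sum_{i=1}^mI\{\check\sigma_{\iota(i)}\ne\sigma_{\iota(i)}\}. \tag{C.1}
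$$

Fix $i$, and condition on $\iota(i)=\iota$ and on all signs except $\sigma_\iota$. Changing $\sigma_\iota$ affects individual $i$ and fewer than $m/B$ others. The divergence for individual $i$ is at most $nh^2/2$, by convexity. Lemma C.1 applies to each of the others. The total divergence is thus at most

$$
\frac{nh^2}2+\frac{Cm}{BJ^2}\{(nh^2)^{2g-1}+nh^3\}. \tag{C.2}
$$

*Step 3: The divergence is small.* Since $h\le c_0R_1$, we have $nh^2\le c_0^2m^{-1/(2G-1)}$. If $g=G$, this gives $m(nh^2)^{2g-1}\le c_0$. If $g<G$, the same bound follows from $2g-1\ge1+\log m$, provided that $c_0^2\le1/e$.

Next,

$$
BJ^2\ \ge\ TJ/2\ \ge\ c\min\{(G/g)^2,\ (G/g)\ell/h,\ \ell/h^2\}.
$$

The inequalities $h\le c_0R_j/g$ for $j=2,3,4$ give, respectively,

$$
Nh^3\le c_0^3(G/g)^2,\qquad Nh^3\le c_0^4(G/g)\ell/h,\qquad Nh^3\le c_0^5\ell/h^2 .
$$

Hence (C.2) is at most $1/2$ when $c_0$ is small. By Pinsker's inequality, each event in (C.1) then has probability at least $1/4$. The Bayes risk is at least $h/(16g)\ge cR/L^2$, and so is the maximal risk. $\square$

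**Proof of Theorem 4.3(2).** Give the point $1/2+l\Delta$ the mass $2^{3-2G}\binom{2G-2}{l}$, for $l=0,\dots,2G-2$. The even $l$ form a probability measure $\nu_+$ with $G$ atoms, and the odd $l$ form a probability measure $\nu_-$ with $G-1$ atoms. Draw the $t_i$ independently from $\nu_+$, or independently from $\nu_-$. In either case, all atoms receive shares of at least $4^{1-G}$ with probability tending to one.

Apply Lemma C.1 with $J=1$, $q=2G-2$ and $h=(2G-2)\Delta$. The divergence between the two laws of the panel is at most $Cm\{(nh^2)^{2G-2}+nh^3\}$, which tends to zero. The two error probabilities of any test therefore sum to at least $1-o(1)$. $\square$

**Proof of Theorem 4.4.** Replace (4.1) by $y_{ij}=t_ix_{ij}+e_{ij}$, so that $t_i$ is the only slope of individual $i$. Repeat the proof of the lower bound in Theorem 4.1 with $B=J=1$ and $h=c_0R_1/g$. By the last assertion of Lemma C.1, the term $nh^3$ is absent from (C.2). The remaining terms are bounded as before, and the maximal risk is at least $h/(16g)\ge cR_1/L^2$. $\square$

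## References

Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. *Econometrica*, 83:1147–1184.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *The Annals of Statistics*, 16:1390–1420.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli*, 9:423–449.

Frick, K., Munk, A., and Sieling, H. (2014). Multiscale change point inference. *Journal of the Royal Statistical Society: Series B*, 76:495–580.

Groeneboom, P., Jongbloed, G., and Wellner, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *The Annals of Statistics*, 29:1653–1698.

Han, Y., Jiao, J., and Weissman, T. (2018). Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *Conference on Learning Theory*.

Hansen, B. E. (2017). Regression kink with an unknown threshold. *Journal of Business & Economic Statistics*, 35:228–240.

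Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *The Annals of Statistics*, 46:2844–2870.

Hengartner, N. W. and Stark, P. B. (1995). Finite-sample confidence envelopes for shape-restricted densities. *The Annals of Statistics*, 23:525–550.

Jochmans, K. and Weidner, M. (2024). Inference on a distribution from noisy draws. *Econometric Theory*, 40:60–97.

Kaddoura, Y. (2026). Estimating kinks in panel data models. arXiv:2608.07162.

Ke, Y., Li, J., and Zhang, W. (2016). Structure identification in panel data analysis. *The Annals of Statistics*, 44:1193–1233.

Raimondo, M. (1998). Minimax estimation of sharp change points. *The Annals of Statistics*, 26:1379–1397.

Su, L., Shi, Z., and Phillips, P. C. B. (2016). Identifying latent structures in panel data. *Econometrica*, 84:2215–2264.

Sun, Y., Wan, C., Zhang, W., and Zhong, W. (2024). A multi-kink quantile regression model with common structure for panel data analysis. *Journal of Econometrics*, 105304.

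Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. *International Conference on Machine Learning*.

Wang, W. and Su, L. (2021). Identifying latent group structures in nonlinear panels. *Journal of Econometrics*, 220:272–295.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, 48:1981–2007.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *The Annals of Probability*, 22:94–116.

Yu, L., Gu, J., and Volgushev, S. (2022). Group structure estimation for panel data – a general approach. arXiv:2201.01793.

Zhang, Y., Zhou, Q., and Jiang, L. (2017). Panel kink regression with an unknown threshold. *Economics Letters*, 157:116–121.

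Zhong, W., Wan, C., and Zhang, W. (2022). Estimation and inference for multi-kink quantile regression. *Journal of Business & Economic Statistics*, 40:1123–1139.
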